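# Limits of Robust Consensus for High-Order Integrators under Relative State Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the relative-state uncertainty that the static consensus protocol of Nguyen, Narikiyo and Kawanishi can tolerate when the agents are $n$th-order integrators. Each measured component passes through a time-invariant nonlinearity in the sector $[1-\delta,1+\delta]$. First, we show that on any connected undirected graph a suitable gain tolerates any given $\delta<n^{-1/2}$. Next, on any fixed connected graph without bridges and for large $n$, we show that no gain tolerates $\delta=C_{\mathcal G}\sqrt{\ln n/n}$, where $C_{\mathcal G}$ depends only on the graph. This order is exact if all nonlinearities except those on the positions are incrementally sector-bounded. If those on the positions are too, any given $\delta<1$ can be tolerated. Finally, two examples show that the obstruction is absent for two agents and present for three.

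## I. Introduction

Agents in a multi-agent system (MAS) often measure relative positions, velocities and higher derivatives with separate sensors, each with its own distortion. It is therefore important to know how much distortion the best controller gain can absorb.

Nguyen, Narikiyo and Kawanishi [1] modeled the distortion by one sector-bounded function for each edge and each state component, and proposed LMI conditions for global consensus. They presented this model as more general than the incremental conditions of [2]. They did not study necessary conditions.

For single integrators, [3] derived robustness margins for uncertain edge weights, which are exact for one uncertain edge. For higher orders, [4] showed that fixed gains lose stability as a sparse network grows. The protocols of [5] accommodate nonlinear couplings but use multi-hop signaling. In another direction, [6] and [7] construct destabilizing nonlinearities for a given discrete-time Lur'e plant. To our knowledge, the dependence of the best achievable sector on the agents' order has not been determined.

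This paper makes two contributions. The main one is an obstruction that applies to *every gain* and uses only the *time-invariant* nonlinearities allowed in [1]. On a fixed connected graph without bridges, the tolerable sector half-width for $n$th-order integrators is $O(\sqrt{\ln n/n})$. It follows that Theorem 3 of the arXiv version of [1] does not hold as printed. The second contribution is a design that matches this bound within a factor $O(\sqrt{\ln n})$, and within a constant factor when only the position sensors lack an incremental bound.

The obstruction removes an error by adding faster and faster oscillations, an idea due to Nash [8] and developed in [9]. Reading a nonlinearity off a prescribed trajectory is also used in [6], [7]. The design uses Popov's integral identity and the homotopy argument of [10].

The notation is as follows. $|\cdot|$ is the Euclidean norm, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,\infty)$. Next, $\|\cdot\|_\infty$ and $\mathrm{Lip}(\cdot)$ are the supremum norm and the Lipschitz constant. Lastly, $x_+=\max(x,0)$, $\mathrm i=\sqrt{-1}$ and $\mathrm{sym}(A)=A+A^T$.

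## II. Problem Description

Consider $N\ge2$ agents $y_i^{(n)}=u_i$, $n\ge2$, with states $x_i=[y_i,\dots,y_i^{(n-1)}]^T$. They satisfy the assumptions of [1]. Their graph $\mathcal G$ has $M$ edges, incidence matrix $E$, Laplacian $L=EE^T$ and algebraic connectivity $\lambda_2$. We assume A1 throughout and A2 where stated.

- **A1:** $\mathcal G$ is simple, undirected and connected.
- **A2:** $\mathcal G$ has no bridge, i.e., every edge lies on a cycle.

With $K=-[a_0,\dots,a_{n-1}]$ and $z=E^Ty$, the protocol of [1] is
$$u=-E\sum_{k<n}a_k\big(z^{(k)}+\psi_k(z^{(k)})\big).\tag{1}$$
Here $\psi_k$ applies a continuous function $\psi_{g,k}:\mathbb R\to\mathbb R$ on each edge $g$. For $0<\delta<1$ we consider three nested classes.

- $\mathcal U_{\rm sec}(\delta)$: $|\psi_{g,k}(x)|\le\delta|x|$ for all $g,k,x$. This is the class of [1] with sector $[1-\delta,1+\delta]$.
- $\mathcal U_{\rm pos}(\delta)$: in addition, $\mathrm{Lip}(\psi_{g,k})\le\delta$ for $k\ge1$.
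- $\mathcal U_{\rm inc}(\delta)$: in addition, $\mathrm{Lip}(\psi_{g,0})\le\delta$.

**Definition 1.** A gain is *robust* for a class if $x_i(t)-x_j(t)\to0$ for all $i,j$, along every solution and for every uncertainty in the class. The margins $\delta_{\rm sec}\le\delta_{\rm pos}\le\delta_{\rm inc}$ are the suprema of the $\delta$ for which a robust gain exists.

As in [1], we work with edge dynamics. Let $\mathcal C$ be the range of $E^T$, and let $\bar L=E^TL^\dagger E$ be the orthogonal projector onto $\mathcal C$. Put $a_n=1/\lambda_2$ and $Q=\lambda_2(E^TE)^\dagger$. On $\mathcal C$, the matrix $Q$ is positive definite with largest eigenvalue $1$. The closed loop becomes
$$\mathcal N(z):=a_nQz^{(n)}+\bar L\sum_{k<n}a_k\big(z^{(k)}+\psi_k(z^{(k)})\big)=0,\qquad z(t)\in\mathcal C.\tag{2}$$
Conversely, every solution of (2) gives the solution $y=L^\dagger Ez$ of the MAS. We write $p(s)=\sum_{k=0}^na_ks^k$.

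## III. Achievable and Unachievable Uncertainty Levels

### A. Robust Consensus Design

**Theorem 1.** Under A1,
$$\delta_{\rm sec}\ge n^{-1/2},\qquad\delta_{\rm pos}\ge\tfrac14\sqrt{\ln n/n},\qquad\delta_{\rm inc}=1.$$

*Proof:* Take $a_k=a_nR^{(n^2-k^2)/2}$ with $R>4$. Then $a_ka_l\le a_{k+1}a_{l-1}/R$ for $l\ge k+2$. Below, $D$ denotes constants depending only on $n$, $\mathcal G$ and $\delta$.

First, let $z$ be $\mathcal C$-valued with zero initial state and $z,\dots,z^{(n)}\in L^2$. For $k<n$ put $\xi_k=a_kz^{(k)}$ and $w_k=a_k\psi_k(z^{(k)})$. Put also
$$\xi_n=a_nQz^{(n)},\qquad\Xi^2=\sum_{k\le n}\|\xi_k\|^2,\qquad f=\mathcal N(z)=\sum_{k\le n}\xi_k+\bar L\sum_{k<n}w_k.$$
For $k<l\le n$ we have
$$|\langle\xi_k,\xi_l\rangle|\le\Xi^2/R,\qquad|\langle w_k,\xi_l\rangle|\le\Xi^2/R,\tag{3}$$
where the second bound requires $\mathrm{Lip}(\psi_k)\le\delta$ and $k\ne n-1$. Indeed, for $l=k+1$ the integrands are total derivatives and the integrals vanish. For $l\ge k+2$, integrate by parts once. If $\xi_n$ is replaced by $a_nz^{(n)}$, both bounds persist and the exception $k\ne n-1$ is unnecessary.

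We claim that in each case below, for large $R$,
$$\Xi\le\Gamma\|f\|\tag{4}$$
with $\Gamma$ uniform over the class. Let $S_r=\sum_{k\ge r}\xi_k$ and $t_r^2=\sum_{k\ge r}\|\xi_k\|^2$. By (3), $t_r\le\|S_r\|+D\Xi/\sqrt R$.

(i) *Class $\mathcal U_{\rm sec}(\delta)$ with $\delta<n^{-1/2}$.* Here $\|S_0\|\le\|f\|+\delta\sqrt n\,\Xi$ and $t_0=\Xi$, which gives (4).

(ii) *Class $\mathcal U_{\rm pos}(\delta)$ with $\delta=\frac14\sqrt{\ln n/n}$.* For $r<n$, pairing $f$ with $S_r$ and using (3) gives
$$\|S_r\|^2\le\|S_r\|\Big(\|f\|+\delta\|\xi_0\|+\delta\sum_{r\le k<n}\|\xi_k\|\Big)+D\Xi^2/R.$$
Hence
$$t_r\le B_r:=\|f\|+D\Xi/\sqrt R+\delta\Xi+\delta\sum_{r\le k<n}\|\xi_k\|.$$
Define $B_r$ for $r\ge n$ with an empty sum, and let $b=\lfloor4n/\ln n\rfloor$. By the Cauchy–Schwarz inequality,
$$B_r\le B_{r+b}+\delta\sqrt b\,t_r\le B_{r+b}+B_r/2\qquad(r<n).$$
Therefore $\Xi\le2^{\lceil n/b\rceil}(\|f\|+D\Xi/\sqrt R+\delta\Xi)$. Since $\lceil n/b\rceil\le1+\frac12\ln n$, we have $\delta2^{\lceil n/b\rceil}\le\frac12n^{-0.15}\sqrt{\ln n}<1$, and (4) follows.

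(iii) *Class $\mathcal U_{\rm inc}(\delta)$ with $\delta<1$.* Pair $f$ with $a_rz^{(r)}$, $0\le r\le n$. The terms with $k=r$ contribute at least $(1-\delta)\|\xi_r\|^2$, and those with $k<r$ are bounded by (3). Thus
$$\|\xi_r\|\le D\Big(\|f\|+\sum_{k>r}\|\xi_k\|+\Xi/\sqrt R\Big).$$
Downward induction on $r$ gives (4).

Next, we remove the integrability assumption. Let $\mathcal N_\kappa$, $0\le\kappa\le1$, be (2) with $\kappa\psi$ in place of $\psi$, and let the subscript $T$ denote norms on $[0,T]$. Call $\kappa$ *good* if $\Xi_T\le\Gamma'\|\mathcal N_\kappa(z)\|_T$ for some $\Gamma'$, all $T$, and all $z\in H^n([0,T];\mathcal C)$ with zero initial state.

If $\kappa$ is good, we may take $\Gamma'=\Gamma$. To see this, continue $z$ beyond $T$ by any solution of $\mathcal N_\kappa(z)=0$, which exists globally by continuity and linear growth. Goodness puts the continuation and its $n$ derivatives in $L^2$, so (4) applies. Since
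$$\|\mathcal N_\kappa(z)-\mathcal N_{\kappa'}(z)\|_T\le|\kappa-\kappa'|\sqrt n\,\Xi_T,$$
every $\kappa'\in[0,1]$ within $1/(2\Gamma\sqrt n)$ of a good value is good.

A polynomial with positive coefficients satisfying $c_k^2>4c_{k-1}c_{k+1}$ has only real, hence negative, roots [11]. Diagonalizing $Q$ thus shows that $0$ is good. Consequently $1$ is good.

Finally, any solution of (2) can be preceded by a polynomial arc starting from the zero state. Hence $z,\dots,z^{(n)}\in L^2$, and so $z,\dots,z^{(n-1)}\to0$. ∎

**Remark 1.** The S-procedure on which [1] is based cannot pass $n^{-1/2}$. For Hurwitz $p$, it seeks a function $V$ of the state and multipliers $d_k>0$ such that
$$\dot V\le\sum_{k<n}d_k(|w_k|^2-\delta^2|\xi_k|^2)$$
for arbitrary inputs $w_k$. Fix $k<n$. The polynomial $p-\kappa a_ks^k$ is not Hurwitz at $\kappa=1$, so it has a root $\mathrm i\omega$ for some $\kappa\in(0,1]$. There $|p(\mathrm i\omega)|\le a_k|\omega|^k$. Apply the inputs $w_l=d_l^{-1}\zeta\cos\omega t$ with $Q\zeta=\zeta$, and average over the steady state. This gives $\delta^2\sum_ld_l^{-1}\le d_k^{-1}$. Summing over $k$ yields $n\delta^2\le1$.

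### B. Separated Frequencies for an Arbitrary Gain

From now on, $C$ denotes positive constants depending at most on $\mathcal G$. The first lemma shows that a gain which tolerates constant sensor errors must have many separated time scales.

**Lemma 1.** Let $1/n\le\delta<1$, and suppose that $K$ achieves consensus for all linear uncertainties in $\mathcal U_{\rm inc}(\delta)$. Then all $a_k>0$. Define $\gamma>0$ by $\max(a_1\gamma,a_2\gamma^2)=a_0$. For every $\Theta\ge1$ and $n\ge n_0(\Theta)$, there are $v\in[1,C\ln n]$, $m\ge n/(96\Theta v^3)$, frequencies $\omega_j$ and integers $k_j\in[n/5,4n/5]$, $0\le j\le m$, such that:

(i) $\omega_0\ge\gamma$, $\ \omega_j\ge e^{\Theta v}\omega_{j-1}$ and $k_j\ge k_{j-1}+\Theta v$;

(ii) $|p(\mathrm i\omega_j)|\le C_0v^{-3/2}a_{k_j}\omega_j^{k_j}$, with an absolute constant $C_0$;

(iii) $a_l\omega_j^l\le e^{Cv-4|l-k_j|}a_{k_j}\omega_j^{k_j}$ and $a_l\gamma^l\le Ce^{-l}a_0$ for $0\le l\le n$.

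*Proof:* Use the same linear uncertainties on all edges, and restrict (2) to an eigenvector of $Q$ with eigenvalue $1$. This shows that $p$ is Hurwitz, so $a_k>0$. After division by the change in the leading coefficient, it also shows that $p$ remains Hurwitz when all $n+1$ coefficients change by relative amounts at most $\delta/3$.

Factor $p=a_0\prod_i(1+\alpha_is+\beta_is^2)$ with $\alpha_i>0$ and $\beta_i\ge0$. For $\omega=e^\tau$, let $J$ be a random index with
$$\Pr(J=k)=a_k\omega^k/p(\omega).$$
By the factorization, $J$ is a sum of independent variables $J_i\in\{0,1,2\}$. With $\Lambda(\tau)=\ln p(e^\tau)$, its mean is $\Lambda'$ and its variance is $\Lambda''>0$. Summing third central moments gives $|\Lambda'''|\le2\Lambda''$.

Let $\vartheta\in[\pi/3,\pi/2]$. If two independent copies of $J_i$ differ by $1$ and $2$ with probabilities $\pi_1$ and $\pi_2$, then
$$|\mathbb Ee^{\mathrm i\vartheta J_i}|^2\le1-\tfrac12\pi_1-\tfrac32\pi_2\le1-\tfrac12\mathrm{Var}J_i.$$
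Consequently,
$$|p(\omega e^{\mathrm i\vartheta})|\le e^{-\Lambda''(\tau)/4}p(\omega).\tag{5}$$

First, we show that $\Lambda''\le C\ln n$. Suppose $\Lambda''(\tau)\ge1$, and let $k$ be the most likely value of $J$. Since $1\le n^2\Pr(J\ne k)$, both $k$ and some $l\ne k$ have probability at least $n^{-3}$. Take $s=\omega e^{\mathrm i\vartheta}$ with $\vartheta=\pi/2-\pi/(4n)$. Then $|\sin((k-l)\vartheta)|\ge1/(2n)$. Hence $s$ becomes a root after real relative changes of $a_k$ and $a_l$ of size at most $2n^4|p(s)|/p(\omega)$. As $\mathrm{Re}\,s>0$, this quantity exceeds $\delta/3$. Now (5) gives $\Lambda''\le4\ln(6n^5)$.

Next, the measure $\Lambda''d\tau$ gives mass $n/2$ to $\{n/4\le\Lambda'\le3n/4\}$. Split this set into $I_1$, where $\Lambda''\le1$, and $I_v$, where $v/2<\Lambda''\le v$, for $v=2,4,8,\dots$. Some $I_v$ has mass at least $n/(4v)$, and then $v\le C\ln n$.

Call $\tau,\tau'\in I_v$ close if $|\tau-\tau'|<\Theta v$ or $|\Lambda'(\tau)-\Lambda'(\tau')|<(\Theta+4)v$. The points close to a given one have mass at most $12\Theta v^2$. So a maximal family $\tau_0<\dots<\tau_m$ without close pairs has $m+1\ge n/(48\Theta v^3)$.

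Put $\omega_j=e^{\tau_j}$. By Chebyshev's inequality, some integer $k_j$ within $2\sqrt v$ of $\Lambda'(\tau_j)$ has probability at least $1/(7\sqrt v)$. For large $n$, this gives the bounds on $m$ and $k_j$ and the separations in (i). Since $\Lambda''(\tau_j)\ge(v-1)/2$, (5) gives (ii).

We have $\Lambda''\le e^8v$ on $[\tau_j-4,\tau_j+4]$. Thus, at $\tau_j$ and for $t=\pm4$,
$$\Pr(J=l)\le e^{\Lambda(\tau_j+t)-\Lambda(\tau_j)-tl}\le e^{t(\Lambda'(\tau_j)-l)+Cv}.$$
This proves the first part of (iii).

Finally, $\sum\alpha_i=a_1/a_0\le1/\gamma$ and $\sum\beta_i\le a_2/a_0\le1/\gamma^2$. Hence $p(e\gamma)\le Ca_0$, which proves the second part of (iii). Also $\Lambda'(\ln\gamma)\le3<n/4$, so $\gamma\le\omega_0$. ∎

The second lemma produces a signal whose $k$th derivative is close to a prescribed modulated wave. Write $\partial=\gamma+d/dt$, so that $(e^{\gamma t}W)^{(l)}=e^{\gamma t}\partial^lW$.

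**Lemma 2.** Let $\nu\ge\gamma$, let $k\ge0$ be an integer, and let $b:\mathbb R\to\mathcal C+\mathrm i\mathcal C$ be bounded and Lipschitz. There is a smooth $W:\mathbb R\to\mathcal C+\mathrm i\mathcal C$ such that, for all $l\ge0$ and $d=l-k$,
$$\|\partial^lW\|_\infty\le C4^{|d|}\nu^d\|b\|_\infty,\qquad\|\partial^lW-(\gamma+\mathrm i\nu)^dbe^{\mathrm i\nu t}\|_\infty\le C4^{|d|}\nu^{d-1}\mathrm{Lip}(b).$$

*Proof:* Fix a smooth $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$. Let $G_d$ have Fourier transform $\chi(\xi)(\gamma/\nu+\mathrm i+\mathrm i\xi)^d$. On the support of $\chi$, the base of this power has modulus in $[\frac12,2]$. So the transform and its first three derivatives are bounded by $C4^{|d|}$. Hence
$$|G_d(t)|\le C4^{|d|}(1+|t|)^{-3},\qquad\int G_d=(\gamma/\nu+\mathrm i)^d.$$
The functions $W_d(t)=\nu^de^{\mathrm i\nu t}\int G_d(t')b(t-t'/\nu)\,dt'$ satisfy $\partial W_d=W_{d+1}$. Taking $W=W_{-k}$ gives both estimates. ∎

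### C. Construction of a Destabilizing Uncertainty

We will start from an exponentially growing signal and reduce its error $r$ in (2) step by step. Each step adds an oscillation orthogonal to $r$, which costs only a second-order increase of $|r|$. A nonlinearity $|x|$ rectifies this oscillation and decreases $|r|$ to first order. A second harmonic covers the instants at which the oscillation vanishes.

Let $q_g$ be the $g$th column of $\bar L$. Then $|q_g|\le1$ and $q_g^Tr=r_g$ for $r\in\mathcal C$. For $\sigma=\pm1$ define
$$F^{g,\sigma}(r)=(\sigma r_g)_+\big(q_g-r_gr/|r|^2\big),\qquad F^{g,\sigma}(0)=0.$$
This map of $\mathcal C$ is positively homogeneous and Lipschitz on the unit sphere, hence globally Lipschitz. The vector $F=F^{g,\sigma}(r)$ satisfies
$$|F|\le|r|,\qquad r^TF=0,\qquad F_g\ge0,\qquad\sigma r_gF_g=|F|^2.\tag{6}$$

**Lemma 3.** (i) Under A2 there is $c_1\in(0,1]$ with $\sum_{g,\sigma}|F^{g,\sigma}(r)|^2\ge c_1|r|^2$ on $\mathcal C$.

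(ii) Let $\mu,\varepsilon>0$ and $\beta_1,\beta_2\in\mathbb C$ satisfy $|\beta_2|\ge2\mu$ and $\varepsilon(|\beta_1|+\mu)^2\le\mu/4$. Put $\eta=\mu\varepsilon$, $F=F^{g,\sigma}(r)$ and
$$b_1=\varepsilon F,\qquad b_2=\frac{\eta\sigma F_g}{2\beta_2}q_g.\tag{7}$$
Then, for every real $\theta$, the vector
$$U=\mathrm{Re}\sum_{h=1,2}\beta_hb_he^{\mathrm ih\theta}-\mu\sigma\Big|\mathrm{Re}\sum_{h=1,2}(b_h)_ge^{\mathrm ih\theta}\Big|q_g$$
satisfies $|U|^2\le\eta|F|^2/4$ and $|r+U|^2\le|r|^2-\eta|F|^2/4$.

*Proof:* (i) Let $0\ne r\in\mathcal C$. The signed entries of $r$ sum to zero around every cycle, so by A2 at least two entries are nonzero. Distinct edges define nonproportional functionals on $\mathcal C$, so at most one $q_g$ is parallel to $r$. Hence some $F^{g,\sigma}(r)\ne0$. Compactness of the unit sphere gives $c_1$.

(ii) Substitution gives
$$U=\varepsilon F\,\mathrm{Re}(\beta_1e^{\mathrm i\theta})-\alpha\eta\sigma F_gq_g,\qquad\alpha=|\cos\theta+\varrho|-\tfrac12\cos2\theta,$$
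with $|\varrho|\le\mu/(2|\beta_2|)\le\frac14$. Since $|\cos\theta|-\frac12\cos2\theta\in[\frac12,\frac34]$, we have $\alpha\in[\frac14,1]$. Therefore $|U|^2\le\varepsilon^2(|\beta_1|+\mu)^2|F|^2\le\eta|F|^2/4$. By (6), $r^TU=-\alpha\eta|F|^2\le-\eta|F|^2/4$, which gives the second bound. ∎

**Theorem 2.** Under A1–A2, there are constants $C_{\mathcal G}$ and $n_{\mathcal G}$ with the following property. Let $n\ge n_{\mathcal G}$ and $\delta=C_{\mathcal G}\sqrt{\ln n/n}$. For every gain $K$, consensus fails for some globally Lipschitz uncertainty in $\mathcal U_{\rm pos}(\delta)$. Consequently, for $n\ge n_{\mathcal G}$,
$$\frac1{\sqrt n}\le\delta_{\rm sec}\le C_{\mathcal G}\sqrt{\frac{\ln n}n},\qquad\frac14\sqrt{\frac{\ln n}n}\le\delta_{\rm pos}\le C_{\mathcal G}\sqrt{\frac{\ln n}n}.$$

*Proof:* If a linear uncertainty prevents consensus, we are done. Otherwise Lemma 1 applies. We choose $\Theta$ large first, then $C_{\mathcal G}$, then $n_{\mathcal G}$, all independently of $K$. The letter $H$ denotes quantities bounded by $e^{Cv}$, where $C$ does not depend on these choices.

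*Step 1: Parameters.* Put
$$C_1=C_0+2,\qquad\mu=\frac\delta4,\qquad\varepsilon=\frac{\mu v^3}{4C_1^2},\qquad\eta=\mu\varepsilon=\frac{\delta^2v^3}{64C_1^2}.$$
Since $v\le C\ln n$, both $\varepsilon$ and $\eta$ tend to zero with $n$. For large $n$,
$$\delta\le v^{-3/2},\qquad e^{-n/5}\le\delta^2e^{-\Theta v},\qquad\varepsilon^2+\delta\varepsilon+\delta^2\le H\eta.\tag{8}$$

For $1\le j\le m$ and $h=1,2$, define
$$P_j(s)=\frac{p(s)}{a_{k_j}s^{k_j}},\qquad\beta_{j,h}=P_j(\gamma+\mathrm ih\omega_j)+\Delta_j,$$
where the sign of $\Delta_j=\pm\delta/2$ is chosen so that $|\beta_{j,2}|\ge\delta/2$. By Lemma 1(iii), $|P_j'(s)|\le H/\omega_j$ for $\omega_j\le|s|\le2\omega_j$. Since $\gamma\le e^{-\Theta v}\omega_j$, Lemma 1(ii) gives, for large $\Theta$,
$$|\beta_{j,1}|+\mu\le C_0v^{-3/2}+He^{-\Theta v}+\delta\le C_1v^{-3/2}.$$
So the hypotheses of Lemma 3(ii) hold.

*Step 2: Nonlinearities on the derivatives.* Let $(g_j,\sigma_j)$ run cyclically through the $2M$ signed edges. For $1\le j\le m$, set
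$$\psi_{g,k_j}(x)=\begin{cases}\Delta_jx-\mu\sigma_j|x|,&g=g_j,\\ \Delta_jx,&g\ne g_j.\end{cases}$$
All other $\psi_{g,k}$ are zero for now. These functions are $\delta$-Lipschitz and positively homogeneous.

Let $\zeta_0=a_0^{-1}E^T[1,2,\dots,N]^T$. Every entry of $a_0\zeta_0$ has modulus at least $1$. We will construct $\mathcal C$-valued functions $\zeta_j=\zeta_{j-1}+W_j$ on $\mathbb R$, with residuals
$$r_j=p(\partial)\zeta_j+a_n(Q-I)\partial^n\zeta_j+\bar L\sum_{i=1}^j\psi_{k_i}(a_{k_i}\partial^{k_i}\zeta_j).\tag{9}$$
Each $r_j$ takes values in $\mathcal C$. By homogeneity, $\mathcal N(e^{\gamma t}\zeta_m)=e^{\gamma t}r_m$.

Given $r_{j-1}$, define $b_1(t)$, $b_2(t)$ and $U_j(t)$ by Lemma 3(ii), with $r=r_{j-1}(t)$, $(g,\sigma)=(g_j,\sigma_j)$, $\beta_h=\beta_{j,h}$ and $\theta=\omega_jt$. Apply Lemma 2 to $b_h$ with $k=k_j$ and $\nu=h\omega_j$. Let $W_j$ be the real part of the sum of the two resulting functions, divided by $a_{k_j}$.

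*Step 3: Error in one step.* Put
$$\rho_0=p(\gamma)|\zeta_0|\le C,\qquad\rho_j=\rho_0e^{-c_1\eta j/(32M)}.$$
Then $|r_0|\le\rho_0$, and $\rho_i\le2^{j-i}\rho_j$ for $i\le j$.

Suppose that $\|r_i\|_\infty\le2\rho_i$ for all $i<j$. Lemmas 1(iii) and 2, with $8e^{-4}<e^{-1}$, give
$$a_l\|\partial^{l'}W_i\|_\infty\le H\varepsilon\rho_ie^{-|l-k_i|}\omega_i^{l'-l}\tag{10}$$
for $1\le i\le j$, $0\le l\le n$, $l'\ge0$ and $|l'-l|\le1$. Since $d/dt=\partial-\gamma$ and the frequencies grow by a factor at least $e$, (9) and (10) imply
$$\mathrm{Lip}(r_{j-1})\le H\varepsilon\sum_{1\le i<j}\rho_i\omega_i\le H\varepsilon\rho_j\omega_{j-1}.$$
By (7), it follows that
$$\mathrm{Lip}(b_h)/\omega_j\le H\varepsilon^2\rho_je^{-\Theta v}.\tag{11}$$

From (9),
$$\begin{aligned}r_j-r_{j-1}={}&p(\partial)W_j+\bar L\psi_{k_j}(a_{k_j}\partial^{k_j}\zeta_j)+a_n(Q-I)\partial^nW_j\\&+\bar L\sum_{1\le i<j}\big[\psi_{k_i}(a_{k_i}\partial^{k_i}\zeta_j)-\psi_{k_i}(a_{k_i}\partial^{k_i}\zeta_{j-1})\big].\end{aligned}$$
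We estimate the parts of this expression as follows.

- By (10), the last sum is at most $H\delta\varepsilon\rho_j\sum_{i<j}e^{-(k_j-k_i)}\le H\delta\varepsilon\rho_je^{-\Theta v}$.
- By (10) and $k_j\le4n/5$, the term with $Q-I$ is at most $H\varepsilon\rho_je^{-n/5}$.
- Removing $W_1,\dots,W_{j-1}$ from the argument of $\psi_{k_j}$ costs at most $H\delta\varepsilon\sum_{i<j}\rho_ie^{-\Theta v(j-i)}\le H\delta\varepsilon\rho_je^{-\Theta v}$.
- Removing $\zeta_0$ from that argument costs at most $Ce^{-k_j}\rho_0\le Ce^{-n/5}\rho_j$, by Lemma 1(iii) and $k_j\ge n/5+j$.

What remains is $p(\partial)W_j+\bar L\psi_{k_j}(a_{k_j}\partial^{k_j}W_j)$. By Lemma 2, Lemma 1(iii) and (11), up to errors at most $H\varepsilon^2\rho_je^{-\Theta v}$, we may replace
$$p(\partial)W_j\ \text{ by }\ \mathrm{Re}\sum_hP_j(\gamma+\mathrm ih\omega_j)b_he^{\mathrm ih\omega_jt},\qquad a_{k_j}\partial^{k_j}W_j\ \text{ by }\ \mathrm{Re}\sum_hb_he^{\mathrm ih\omega_jt}.$$
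The result is exactly $U_j$. Using (8) and $v\ge1$, we obtain for large $\Theta$
$$\|r_j-r_{j-1}-U_j\|_\infty\le e^{(C-\Theta)v}\eta\rho_j\le e^{C-\Theta}\eta\rho_j.\tag{12}$$

*Step 4: Decay of the residual.* We prove by induction that $\|r_j\|_\infty\le2\rho_j$ for all $j\le m$, and that $\|r_j\|_\infty\le\rho_j$ when $2M$ divides $j$.

Start at a multiple $j_0$ of $2M$ and write $\rho=\rho_{j_0}$. By Lemma 3(ii) and (12), each of the next $2M$ steps changes the residual by at most $2\sqrt\eta\,\rho$. Thus, successively, $\|r_j\|_\infty\le(1+4M\sqrt\eta)\rho\le2\rho_j$ for large $n$.

Since the maps $F^{g,\sigma}$ are Lipschitz, these steps also satisfy, at every time,
$$|r_j|^2\le|r_{j-1}|^2-\tfrac\eta4|F^{g_j,\sigma_j}(r_{j_0})|^2+C(e^{C-\Theta}+\sqrt\eta)\eta\rho^2.$$
Sum over the $2M$ steps and apply Lemma 3(i). For large $\Theta$ and $n$,
$$\|r_{j_0+2M}\|_\infty^2\le(1-c_1\eta/8)\rho^2\le\rho_{j_0+2M}^2.$$
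This closes the induction and fixes $\Theta$.

The powers of $v$ cancel in the bound $\eta m\ge\delta^2n/(6144\,C_1^2\Theta)$. Therefore a large $C_{\mathcal G}$ ensures $\|r_m\|_\infty\le2\rho_0/n$.

*Step 5: Nonlinearities on the positions.* We have $a_0/\gamma=\max(a_1,a_2\gamma)\le\max(a_1,a_2\omega_j)$. So (10) gives, for large $n$,
$$a_0\sum_{j=1}^m\big(\|W_j\|_\infty+\gamma^{-1}\|\partial W_j\|_\infty\big)\le He^{-n/5}\le\tfrac12.$$
Hence $z=e^{\gamma t}\zeta_m$ satisfies, on every edge and for all $t\in\mathbb R$,
$$a_0|z_g(t)|\ge\tfrac12e^{\gamma t},\qquad a_0|\dot z_g(t)|\ge\tfrac12\gamma e^{\gamma t}.\tag{13}$$
Since $\zeta_m$ is bounded, $z_g$ maps $\mathbb R$ bijectively onto $(0,\infty)$ or $(-\infty,0)$. On that half-line define
$$\psi_{g,0}(z_g(t))=-a_0^{-1}e^{\gamma t}(r_m(t))_g,$$
and put $\psi_{g,0}=0$ elsewhere.

By (13), $|\psi_{g,0}(x)|\le(4\rho_0/n)|x|\le\delta|x|$. This function is also globally Lipschitz, by (13) and because $r_m$ is bounded and Lipschitz. The completed uncertainty therefore lies in $\mathcal U_{\rm pos}(\delta)$, and
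$$\mathcal N(z)=e^{\gamma t}(r_m-\bar Lr_m)=0.$$
Thus $z$ solves (2) exactly and diverges exponentially. The lower bounds on the margins are those of Theorem 1. ∎

**Remark 2.** The slope of $\psi_{g,0}$ depends on $K$ and may be very large, so Theorem 2 is consistent with $\delta_{\rm inc}=1$. The construction uses nonlinearities that are not odd, as [1] permits.

## IV. Analytical Examples

### A. Two Agents

A2 cannot simply be dropped, because $\delta_{\rm sec}=1$ for $N=2$ and every $n$. This is an instance of Levin's root-separation criterion [12], and we include a short proof.

Fix $\delta<1$ and use the gain of Theorem 1. Along any solution, (2) is a scalar equation $p_t(d/dt)z=0$ whose coefficients are within relative error $\delta$ of those of $p$. For large $R$, the $k$th term dominates at $s=-R^k$, so $p_t(-R^k)$ has sign $(-1)^k$ for $0\le k\le n$. By Lagrange interpolation, $p_t$ is then a positive combination of the polynomials $\Pi_k(s)=\prod_{l\ne k}(s+R^l)$.

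Hence the signals $\varphi_k=\Pi_k(d/dt)z$ satisfy $\min_k\varphi_k\le0\le\max_k\varphi_k$. They also satisfy
$$\tfrac d{dt}(\varphi_k-\varphi_l)=-R^k\varphi_k+R^l\varphi_l.$$
So $\max_k\varphi_k-\min_k\varphi_k$, which is a norm of the relative state, decays at least as fast as $e^{-t}$.

### B. Three Agents on a Complete Graph

The triangle, which is used in the examples of [1], satisfies A2. Its margin $\delta_{\rm sec}$ is therefore $n^{-1/2+o(1)}$.

We compare this with [1, Theorem 3], reading its variable $Z$ as $n\times n$, as the block sizes require. Let $(A,B)$ be the integrator chain. By a Schur complement, the conditions there are $Z\succeq X\Psi X$ and
$$\mathrm{sym}(AX+3BY)+\epsilon X+\tfrac92BYZ^{-1}Y^TB^T+2\delta^2Z\preceq0,$$
with $X\succ0$, $\epsilon>0$ and diagonal $\Psi\succ0$. For $Y=-B^T/3$ and $Z=BB^T/(2\delta)+\epsilon I$, the left side is at most
$$\mathrm{sym}(AX)-2(1-\delta)BB^T+\epsilon(X+2\delta^2I).$$
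By stabilizability, this is negative definite for some $X\succ0$ and small $\epsilon$. A small $\Psi$ meets the other constraint.

The printed LMI is thus feasible for every $n$ and every $\delta<1$. By Theorem 2, it is not a sufficient condition for robust consensus. The cause is the replacement of the identity $Z=\frac12X\Psi X$ by an inequality, which loses the diagonal structure of the multiplier. The S-procedure condition before that step is valid, and Remark 1 applies to it.

## V. Conclusion

For $n$th-order integrators under protocol (1) on a fixed connected graph without bridges, the best tolerable sector half-width lies between $n^{-1/2}$ and $O(\sqrt{\ln n/n})$. It has exact order $\sqrt{\ln n/n}$ when only the position sensors lack an incremental bound, and equals $1$ when all sensors have one. The factor $\sqrt{\ln n}$ for the full sector class remains open, as do graphs with bridges and $N\ge3$. The constant $C_{\mathcal G}$ has not been optimized.
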